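# A short proof of a sufficient condition for 2-contraction of a feedback interconnection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant 2-contracting system can have several equilibria, yet its bounded solutions cannot oscillate indefinitely. Ofir, Bullo, and Margaliot showed that a feedback interconnection of two $C^1$ sub-systems, each of dimension at least two, is 2-contracting if a certain $3\times3$ Metzler matrix has a uniformly negative matrix measure with respect to a monotonic norm. We give a short, self-contained proof of their theorem, with the same constants and the same rate, for every $p\in[1,\infty]$ and all scaled $L_p$ norms. The proof applies the triangle inequality to the blocks of $FXF^T$, with $X$ skew-symmetric, and differentiates the resulting bound at $F=I$. It uses no Kronecker products, no explicit formula for the compound of a block matrix, and no property of matrix measures beyond their definition. The same argument gives a row-sum condition for 2-contraction of a network of finitely many such sub-systems.

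## I. Introduction

A model of a switch, a memory, or a decision process must allow for more than one equilibrium, so it cannot be contracting. It may still be *2-contracting* [11], meaning that its flow shrinks areas exponentially, though not necessarily lengths. This notion originates in the work of Muldowney and Li [6], [5]. For a time-invariant system on a convex state space, it forces bounded solutions to approach the set of equilibria.

The usual test for 2-contraction bounds a matrix measure of the 2-additive compound of the Jacobian. For an interconnected system, one would like a test that involves only the sub-systems and their couplings. Available tests include: (1) small-gain conditions based on linear matrix inequalities, due to Angeli, Martini, Innocenti, and Tesi, for two sub-systems [1] and for networks [2]; and (2) the condition of Ofir, Bullo, and Margaliot [7, Thm. 17], which involves a single $3\times3$ matrix. This note concerns the second.

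The proof in [7], which is the only one we know, has an algebraic part and an analytic part. The algebraic part derives formulas for the 2-compounds of a block matrix. It uses the Kronecker representation of compounds from [8], commutation matrices, and block Kronecker products. The analytic part estimates the resulting blocks. It uses the norms of the matrices that convert compounds into Kronecker products, identities for $\|A\otimes B\|_p$ and $\mu_p(A\oplus B)$, a theorem on hierarchic norms [10], [12], and the monotonicity of matrix measures on Metzler matrices. The algebraic part could be replaced by the equivalent formula in [1, Prop. 1], but that formula is also in Kronecker form and leaves the analytic part in place.

We replace both parts by one estimate. The 2-multiplicative compound of $F$ is the map $X\mapsto FXF^T$ on skew-symmetric matrices. If the blocks of $X$ are measured in the entrywise $L_p$ norm, then the triangle inequality bounds this map by a non-negative $3\times3$ matrix $G(F)$. The Metzler matrix of [7] is the one-sided derivative of $G$ at the identity, in the direction of the scaled Jacobian. In particular, the additive compound of the Jacobian is never computed.

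The ingredients have earlier sources. The representation by skew-symmetric matrices is classical, and partitioning these matrices according to the sub-systems is the starting point of [1], [2], where the blocks are then vectorized. Replacing the blocks of a matrix by their norms goes back to Ostrowski [9], and Hyland and Bernstein [4] applied this idea to the Lyapunov equation. Our norm is, up to a constant factor, the hierarchic norm of [7], which follows the construction in [10], [12]. The contribution here is the shorter derivation. None of these works is needed to check it.

Throughout, $I$ is an identity matrix of the appropriate size, and inequalities between vectors are entrywise. We fix $p,q\in[1,\infty]$ with $1/p+1/q=1$, where $1/\infty=0$. For a vector *or a matrix* $X$, we write $|X|_p$ for the $L_p$ norm of the list of its entries. Double bars always denote induced matrix norms. We call a norm $|\cdot|_0$ *monotonic* if $0\le y\le y'$ implies $|y|_0\le|y'|_0$. This includes all norms that are monotonic in the sense of [3], the notion cited in [7].

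Section II collects the definitions. The theorem is stated in Section III and proved in Section IV. Section V applies the argument to networks, and Section VI concludes.

## II. Preliminaries

### A. Compound matrices

Let $U=(u_{ij})\in\mathbb R^{s\times s}$, with $s\ge2$. The *2-multiplicative compound* $U^{(2)}$ has rows indexed by the pairs $i<j$ and columns indexed by the pairs $k<l$, in lexicographic order. Its entries are $u_{ik}u_{jl}-u_{il}u_{jk}$. The *2-additive compound* $M^{[2]}$ of $M\in\mathbb R^{s\times s}$ is defined by
$$
(I+hM)^{(2)}=I+hM^{[2]}+o(h). \tag{1}
$$
Here and below, $h\to0^+$.

For a skew-symmetric matrix $X=(\xi_{kl})$, let $\vec X$ be the vector of the entries $\xi_{kl}$ with $k<l$, in the same order. The map $X\mapsto\vec X$ is a linear bijection onto $\mathbb R^{\binom s2}$. The matrix $UXU^T$ is also skew-symmetric, and its $(i,j)$ entry is
$$
\sum_{k,l}u_{ik}\xi_{kl}u_{jl}=\sum_{k<l}(u_{ik}u_{jl}-u_{il}u_{jk})\,\xi_{kl}.
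$$
Thus,
$$
\overrightarrow{UXU^T}=U^{(2)}\vec X. \tag{2}
$$
Applying (2) twice gives $(UV)^{(2)}=U^{(2)}V^{(2)}$. Hence, if $T$ is non-singular then so is $T^{(2)}$, and expanding $(T(I+hM)T^{-1})^{(2)}$ by (1) gives
$$
(TMT^{-1})^{[2]}=T^{(2)}M^{[2]}(T^{(2)})^{-1}. \tag{3}
$$

### B. 2-contraction

The *matrix measure* $\mu$ associated with a norm $|\cdot|$ is defined by $\|I+hM\|=1+h\mu(M)+o(h)$. By the triangle inequality, this can also be written as
$$
\|I+hM+o(h)\|=1+h\mu(M)+o(h). \tag{4}
$$
For a non-singular $T$, the scaled norm $y\mapsto|Ty|$ has the induced norm $\|TMT^{-1}\|$, and therefore the matrix measure $\mu_T(M):=\mu(TMT^{-1})$.

A system with Jacobian $J$ is *2-contracting with rate $\eta>0$* if, for the matrix measure of some fixed norm, $\mu(J^{[2]})\le-\eta$ at every point of the state space.

## III. Main result

Let $n,m\ge2$, and consider the feedback system
$$
\dot x=f(x,z),\qquad \dot z=g(x,z), \tag{5}
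$$
where $f$ and $g$ are $C^1$ and the state space $\Omega=\Omega_x\times\Omega_z\subseteq\mathbb R^n\times\mathbb R^m$ is convex. Let $J(x,z)$ be its Jacobian. Fix non-singular $T_A\in\mathbb R^{n\times n}$ and $T_D\in\mathbb R^{m\times m}$, let $T:=\operatorname{diag}(T_A,T_D)$, and write
$$
\tilde J:=TJT^{-1}=
\begin{bmatrix}
T_A\frac{\partial f}{\partial x}T_A^{-1}&T_A\frac{\partial f}{\partial z}T_D^{-1}\\[3pt]
T_D\frac{\partial g}{\partial x}T_A^{-1}&T_D\frac{\partial g}{\partial z}T_D^{-1}
\end{bmatrix}
=:\begin{bmatrix}A&B\\ C&D\end{bmatrix}.
$$
All four blocks depend on $(x,z)$. Define
$$
S(x,z):=\begin{bmatrix}
\mu_p(A^{[2]})&2^{1/q}\|B\|_p&0\\
2^{1/p}\|C\|_p&\mu_p(A)+\mu_p(D)&2^{1/p}\|B\|_p\\
0&2^{1/q}\|C\|_p&\mu_p(D^{[2]})
\end{bmatrix}. \tag{6}
$$
We have $\mu_p(A)=\mu_{p,T_A}(\frac{\partial f}{\partial x})$ and, by (3), $\mu_p(A^{[2]})=\mu_{p,T_A^{(2)}}\big((\frac{\partial f}{\partial x})^{[2]}\big)$. The corresponding identities hold for $D$, so (6) is exactly the matrix used in [7].

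**Theorem 1** (Ofir, Bullo, and Margaliot [7, Thm. 17]). *Let $\mu_0$ be the matrix measure of a monotonic norm $|\cdot|_0$ on $\mathbb R^3$. Suppose that*
$$
\mu_0(S(x,z))\le-\eta<0\quad\text{for every }(x,z)\in\Omega.
$$
*Then (5) is 2-contracting with rate $\eta$.*

### A. Small-gain theorem for 2-contraction

In [7, Cor. 19], a small-gain condition is deduced from Theorem 1 by means of a graph-theoretic stability test and an existence theorem for monotonic norms. This step can be shortened too, by writing down the norm.

**Corollary 2.** *Suppose that there are constants $\alpha,\beta,\gamma,\delta,\sigma>0$ such that, on all of $\Omega$,*
$$
\mu_p(A^{[2]})\le-\alpha,\qquad \mu_p(A)+\mu_p(D)\le-\sigma,\qquad \mu_p(D^{[2]})\le-\delta,
$$
*and $\|B\|_p\le\beta$, $\|C\|_p\le\gamma$. If*
$$
2\beta\gamma\left(\frac1\alpha+\frac1\delta\right)<\sigma, \tag{7}
$$
*then (5) is 2-contracting. The rate may be any $\eta\in(0,\min\{\alpha,\delta\})$ such that*
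$$
2\beta\gamma\left(\frac1{\alpha-\eta}+\frac1{\delta-\eta}\right)\le\sigma-\eta. \tag{8}
$$

*Proof.* By (7), every small enough $\eta>0$ satisfies (8). Let
$$
w:=\begin{bmatrix}\dfrac{2^{1/q}\beta}{\alpha-\eta}&1&\dfrac{2^{1/q}\gamma}{\delta-\eta}\end{bmatrix}^T,
\qquad |y|_0:=\max_i\frac{|y_i|}{w_i}.
$$
Then $Sw\le-\eta w$: the first and third rows follow from the choice of $w$, and the second from (8). At any given point of $\Omega$ and for small $h$, the matrix $I+hS$ is non-negative and $(I+hS)w\le(1-h\eta)w$. Thus $\|I+hS\|_0\le1-h\eta$, so $\mu_0(S)\le-\eta$ and Theorem 1 applies. ∎

The statement in [7] is recovered by taking the constants from the corresponding suprema over $\Omega$. Since (7) is strict, a zero value of $\beta$ or $\gamma$ can be replaced by a small positive one.

## IV. Proof of main result

We first bound the multiplicative compound of an arbitrary block matrix $F$, and then take $F=I+h\tilde J$.

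### A. A bound on the 2-multiplicative compound of a block matrix

**Lemma 3.** *For any matrices $U,X,V$ of compatible sizes,*
$$
|UXV^T|_p\le\|U\|_p\|V\|_p|X|_p. \tag{9}
$$
*If $U,X\in\mathbb R^{s\times s}$, with $s\ge 2$, and $X$ is skew-symmetric, then*
$$
|UXU^T|_p\le\|U^{(2)}\|_p|X|_p. \tag{10}
$$

*Proof.* The matrix $U$ acts on each column of $X$ separately, so $|UX|_p\le\|U\|_p|X|_p$. Transposition preserves $|\cdot|_p$, so also $|XV^T|_p\le\|V\|_p|X|_p$. This proves (9). Every skew-symmetric $Y$ satisfies $|Y|_p=2^{1/p}|\vec Y|_p$, so (10) follows from (2). ∎

Partition every $(n+m)\times(n+m)$ matrix into four blocks, with diagonal blocks of orders $n$ and $m$. If $X$ is skew-symmetric, then so are $X_{11}$ and $X_{22}$, and $X_{21}=-X_{12}^T$. For such an $X$, define
$$
v(X):=\begin{bmatrix}|X_{11}|_p\\ 2^{1/p}|X_{12}|_p\\ |X_{22}|_p\end{bmatrix},
\qquad |\vec X|_*:=|v(X)|_0.
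$$
The middle entry of $v(X)$ is the $L_p$ norm of the two off-diagonal blocks taken together. The function $|\cdot|_*$ is homogeneous and vanishes only at zero. It satisfies the triangle inequality because $0\le v(X+X')\le v(X)+v(X')$ and $|\cdot|_0$ is monotonic. Hence it is a norm.

**Proposition 4.** *Let $F\in\mathbb R^{(n+m)\times(n+m)}$, and let $a,b,c,d$ be the induced $L_p$ norms of $F_{11},F_{12},F_{21},F_{22}$, respectively. Then $\|F^{(2)}\|_*\le\|G(F)\|_0$, where*
$$
G(F):=\begin{bmatrix}
\|F_{11}^{(2)}\|_p&2^{1/q}ab&b^2\\
2^{1/p}ac&ad+bc&2^{1/p}bd\\
c^2&2^{1/q}cd&\|F_{22}^{(2)}\|_p
\end{bmatrix}
$$
*and $F_{ii}^{(2)}$ is the compound of the block $F_{ii}$.*

*Proof.* Let $X$ be skew-symmetric. The blocks of $Y:=FXF^T$ are
$$
Y_{ij}=\sum_{k,l}F_{ik}X_{kl}F_{jl}^T. \tag{11}
$$
Bound the terms with $i=j=k=l$ by (10), and all other terms by (9). Since $|X_{21}|_p=|X_{12}|_p$, this gives
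$$
\begin{aligned}
|Y_{11}|_p&\le\|F_{11}^{(2)}\|_p|X_{11}|_p+2ab\,|X_{12}|_p+b^2|X_{22}|_p,\\
|Y_{12}|_p&\le ac\,|X_{11}|_p+(ad+bc)|X_{12}|_p+bd\,|X_{22}|_p,\\
|Y_{22}|_p&\le c^2|X_{11}|_p+2cd\,|X_{12}|_p+\|F_{22}^{(2)}\|_p|X_{22}|_p.
\end{aligned}
$$
Multiply the second inequality by $2^{1/p}$, and write $2=2^{1/q}2^{1/p}$ in the other two. The result is $v(Y)\le G(F)v(X)$. By (2) and monotonicity,
$$
|F^{(2)}\vec X|_*=|v(Y)|_0\le|G(F)v(X)|_0\le\|G(F)\|_0\,|\vec X|_*.\qquad∎
$$

### B. Proof of Theorem 1

Fix $(x,z)\in\Omega$, and let $F:=I+h\tilde J$. By (1) and (4),
$$
\begin{aligned}
a&=1+h\mu_p(A)+o(h),& b&=h\|B\|_p,& \|F_{11}^{(2)}\|_p&=1+h\mu_p(A^{[2]})+o(h),\\
d&=1+h\mu_p(D)+o(h),& c&=h\|C\|_p,& \|F_{22}^{(2)}\|_p&=1+h\mu_p(D^{[2]})+o(h).
\end{aligned}
$$
Substituting these in $G(F)$ and comparing with (6) gives
$$
G(F)=I+hS(x,z)+o(h).
$$
Also, $F^{(2)}=I+h\tilde J^{[2]}+o(h)$ by (1). Applying (4) to both sides of the inequality in Proposition 4 now yields
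$$
1+h\mu_*(\tilde J^{[2]})\le1+h\mu_0(S(x,z))+o(h).
$$
Subtract one, divide by $h$, and let $h\to0^+$. Together with (3), this gives
$$
\mu_{*,T^{(2)}}(J^{[2]})=\mu_*(\tilde J^{[2]})\le\mu_0(S(x,z))\le-\eta.
$$
The norm $y\mapsto|T^{(2)}y|_*$ does not depend on $(x,z)$, so (5) is 2-contracting with rate $\eta$. ∎

**Remark 5.** The proof accounts for each feature of $S$. The entries $(1,3)$ and $(3,1)$ vanish because $b^2$ and $c^2$ are $O(h^2)$. The middle entry is a sum of two measures because it is the derivative of the product $ad$. The exponent $q$ enters in [7] through the duality of $L_p$ and $L_q$. Here $2^{1/q}$ is just the number of cross terms in $Y_{ii}$, namely two, divided by the weight $2^{1/p}$ in $v$.

## V. An Application: 2-contraction in a network of $N$ sub-systems

Equation (11) holds for any number of blocks, so the argument is not tied to two sub-systems. Consider the $C^1$ network
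$$
\dot x^i=f^i(x^1,\dots,x^N),\qquad x^i\in\mathbb R^{n_i},\quad n_i\ge2,\quad i=1,\dots,N, \tag{12}
$$
on a convex state space, with Jacobian $J$. Fix non-singular $T_i\in\mathbb R^{n_i\times n_i}$, and let $T:=\operatorname{diag}(T_1,\dots,T_N)$. Denote the blocks of $\tilde J:=TJT^{-1}$ by $A_{ij}$, and define
$$
r_i:=\sum_{k\ne i}\|A_{ik}\|_p,\qquad
c_{ij}:=\begin{cases}\mu_p(A_{ii}^{[2]}),&i=j,\\ \mu_p(A_{ii})+\mu_p(A_{jj}),&i\ne j.\end{cases}
$$
The following row-sum test complements the $L_2$-gain criterion of [2].

**Corollary 6.** *If $c_{ij}+r_i+r_j\le-\eta<0$ for all $i,j$ and at every point of the state space, then (12) is 2-contracting with rate $\eta$.*

*Proof.* Use the norm $|\vec X|_\diamond:=\max_{k,l}|X_{kl}|_p$. Fix a point of the state space, let $F:=I+h\tilde J$, and take a skew-symmetric $X$ with $|\vec X|_\diamond\le1$. Apply Lemma 3 to (11), as in Proposition 4. The term $(k,l)=(i,j)$ contributes at most $1+hc_{ij}+o(h)$. The terms with $k\ne i$, $l=j$ contribute at most $hr_i+o(h)$, and those with $k=i$, $l\ne j$ at most $hr_j+o(h)$. The remaining terms are $O(h^2)$. These bounds do not depend on $X$, so $\|F^{(2)}\|_\diamond\le1-h\eta+o(h)$. By (1), (3), and (4), $\mu_{\diamond,T^{(2)}}(J^{[2]})\le-\eta$. ∎

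**Example 7.** Fix $\kappa\in(0,1)$, and consider a ring of $N\ge2$ planar sub-systems, the first of which is bistable:
$$
\dot x^1=\begin{bmatrix}x^1_1-(x^1_1)^3\\ -3x^1_2\end{bmatrix}+\kappa x^N,\qquad
\dot x^i=-3x^i+\kappa x^{i-1},\quad i=2,\dots,N.
$$
With $T=I$ we have $r_i=\kappa$ and $c_{ij}\le-2$ for all $i,j$. The ring is therefore 2-contracting with rate $2(1-\kappa)$, independently of $N$. It has three equilibria, with $x^1_2=0$ and $x^1_1\in\{0,\pm(1+3^{1-N}\kappa^N)^{1/2}\}$, so it is not contracting.

## VI. Conclusion

The condition of Ofir, Bullo, and Margaliot is the first-order form of the triangle inequality for the blocks of $FXF^T$. This gives a proof of their theorem directly from the definitions, and the same computation applies to more than two sub-systems.

For $k>2$, the $k$-multiplicative compound acts on alternating $k$-tensors, and the analogue of (9) follows by treating one index at a time. It would be interesting to see how conservative the resulting conditions for $k$-contraction are in applications.
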